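\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SB}{\dot{\Box}}
\newcommand{\SD}{\dot{\Diamond}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{Two Cuts Suffice: a Short Proof that the Modal Logic\\ of Definable Link Deletion is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Definable sabotage modal logic has an operator that deletes the links from the current point to the points satisfying a given formula. Li proved its satisfiability problem undecidable by building a grid with three accessibility relations and tiling it. We give a shorter proof, by a direct reduction from the word problem for monoids. It needs no grid and only one relation, and it consists of four formulas that contain two unnested deletions altogether. The same reduction shows that the tree model property and the finite model property fail. Finally, we show that two deletions are necessary: satisfiability is decidable for formulas with at most one occurrence of the deletion operator.
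\end{abstract}

\noindent\textbf{Keywords:} Modal Logic, Dynamic Logic, Link Deletion, Word Problem, Undecidability

\section{Introduction}\label{sec-intro}

Imagine a web site on which many pages look alike, and every page has a link to a help page $f$. A visitor who removes this link from a page $y$ will recognize $y$ from then on, since it is the only page that offers no help. She can now compare routes through the site. In the following picture, where the other links to $f$ are omitted, she finds that passing from $x$ through an $a$-page and then a $b$-page takes her to $y$, and that the opposite order does so too.

\begin{center}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=0pt,minimum size=5.5mm}]
\node(x) at (0,0){$x$};
\node(a1) at (1.4,0.6){$a$};
\node(b1) at (2.8,0.6){$b$};
\node(b2) at (1.4,-0.6){$b$};
\node(a2) at (2.8,-0.6){$a$};
\node(y) at (4.2,0){$y$};
\node(f) at (5.8,0){$f$};
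\draw[->](x)--(a1); \draw[->](a1)--(b1); \draw[->](b1)--(y);
\draw[->](x)--(b2); \draw[->](b2)--(a2); \draw[->](a2)--(y);
\draw[->,dashed](y)--(f);
\end{tikzpicture}
\end{center}

If the two kinds of route connect exactly the same pairs of pages, then the site satisfies the equation $ab=ba$. So deleting links is a way of testing equations between words, and reasoning with such equations has been known to be undecidable since 1947 \cite{markov,post}.

We turn this observation into a proof about the \emph{definable sabotage modal logic} S$_d$ML of Li \cite{li}. The main result of \cite{li}, Theorem 8 there, is that satisfiability for S$_d$ML is undecidable.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{li}.} Its proof encodes the tiling problem, and much of the effort goes into the shape of the grid. The moves up and to the right have to be irreflexive, asymmetric and functional, several short cycles have to be excluded, and the two moves have to converge. Word equations need none of this, because composition is associative for arbitrary relations. Our proof works in the language with a single relation, and the only result that it quotes is the unsolvability of the word problem.

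\medskip
\noindent\textbf{Outline of the Paper.} Section \ref{sec-language} recalls the logic and explains how a deletion marks a point. Section \ref{sec-encoding} gives the encoding and proves it correct. Section \ref{sec-undecidability} derives the failure of the tree and finite model properties and the undecidability theorem, and then treats formulas with one deletion. Section \ref{sec-related} describes related work and the origins of our tools, and Section \ref{sec-summary} concludes.

\section{Language, Semantics and Marking}\label{sec-language}

\subsection{Language and Semantics}

The logic is that of \cite{li}.

\begin{definition}[Language]
Over a countably infinite set $\mathbf P$ of atoms, the language $\mathcal L_d$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Box\varphi\mid[-\varphi]\varphi\qquad(p\in\mathbf P).$$
The other connectives and $\Diamond$ are the usual abbreviations. The formulas without $[-\;]$ form the basic modal language $\mathcal L_\Box$.
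\end{definition}

\begin{definition}[Semantics]
A model $\M=\lr{W,R,V}$ consists of a non-empty set $W$ of points, a set $R\subseteq W^2$ of links, and a valuation $V:\mathbf P\to 2^W$. Atoms, Boolean connectives and $\Box$ have their standard meaning, and
$$\M,w\vDash[-\varphi]\psi\quad\text{iff}\quad\M|_{\lr{w,\varphi}},w\vDash\psi,$$
where $\M|_{\lr{w,\varphi}}$ is $\M$ without the links $(w,x)$ such that $\M,x\vDash\varphi$. A formula is satisfiable if it is true at some point of some model.
\end{definition}

\subsection{Marking a Point}

Fix an atom $p$, which plays the role of the help page. Call a point \emph{flagged} if it has a link to a $p$-point. Call a link $(x,y)$ a \emph{step}, written $x\step y$, if $y$ is not a $p$-point. We use the abbreviations
$$\SB\varphi:=\Box(\neg p\to\varphi),\qquad\SD\varphi:=\Diamond(\neg p\land\varphi),\qquad m:=\neg\Diamond p.$$
Thus $\SB$ and $\SD$ are the box and diamond for steps, and $m$ may be read as `marked'. We write $\M^y$ for $\M|_{\lr{y,p}}$, the result of applying $[-p]$ at $y$.

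\begin{fact}\label{fact-mark}
The models $\M$ and $\M^y$ have the same steps and the same valuation. If $z$ is flagged in $\M$, then $\M^y,z\vDash m$ iff $z=y$.
\end{fact}

\begin{proof}
The deleted links are those from $y$ to $p$-points. None of them is a step, $y$ has no $p$-successor afterwards, and every other point keeps all its links.
\end{proof}

\section{From Word Equations to S$_d$ML}\label{sec-encoding}

Let $\Sigma$ be a finite alphabet, $\Sigma^*$ the set of words over it, and $\varepsilon$ the empty word. A \emph{congruence} is an equivalence relation on $\Sigma^*$ that is preserved by adding a letter on the left or on the right. For a finite set $E$ of pairs of words, let $\equiv_E$ be the least congruence containing $E$. The \emph{word problem} for $E$ asks, given words $u$ and $v$, whether $u\equiv_E v$.

We treat the letters as atoms, distinct from $p$ and from two further atoms $s$ and $q$. In any model, a word $t=a_1\cdots a_n$ determines a relation:
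$$R_txy\quad\text{iff}\quad x\step z_1\step\cdots\step z_n\step y\ \text{ for some }z_1\in V(a_1),\dots,z_n\in V(a_n).$$
In particular, $R_\varepsilon$ is the step relation. The diamond for $R_t$ is definable in $\mathcal L_\Box$:
$$\lr{\varepsilon}\varphi:=\SD\varphi,\qquad\lr{at}\varphi:=\SD(a\land\lr{t}\varphi).$$
By Fact \ref{fact-mark}, if $G$ is a set of flagged points of $\M$ that is closed under steps, then
\begin{equation}\label{eq-test}
\M^y,x\vDash\lr{t}m\quad\text{iff}\quad R_txy\qquad\text{for all }x,y\in G.
\end{equation}

\begin{definition}[Encoding]
For words $u$ and $v$, let $\varphi_{E,u,v}$ be the conjunction of
\begin{align*}
(\textit{Init})&&& s\land\SB\Diamond p\land\SB\SB\SB\Diamond p\\
(\textit{Back})&&& [-p]\SB\SB\SD m\\
(\textit{Spy})&&& \SB\SB[-p]\SB\Big(s\to\big(\SD m\land\SB\bigwedge_{(l,r)\in E}(\lr{l}m\leftrightarrow\lr{r}m)\big)\Big)\\
(\textit{Diff})&&& \SD\SD(\lr{u}q\land\neg\lr{v}q).
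\end{align*}
\end{definition}

Here (\textit{Back}) provides a way back to the evaluation point. Formula (\textit{Spy}) marks a point, goes back, and checks that the marked point is in view and that the equations hold for the routes ending in it. Formula (\textit{Diff}) separates $u$ from $v$.

\begin{theorem}[Correctness of the Encoding]\label{thm-encoding}
For every finite set $E$ of pairs of words and all $u,v\in\Sigma^*$, the formula $\varphi_{E,u,v}$ is satisfiable iff $u\not\equiv_E v$.
\end{theorem}

\begin{proof}
From left to right, let $\M,w\vDash\varphi_{E,u,v}$, and put
$$G=\{y\mid w\step x\step y\text{ for some }x\}.$$
By (\textit{Init}), the points reached from $w$ in one step or in three steps are flagged.

(a). \emph{The equations hold on $G$.} Let $y\in G$. By (\textit{Back}), $y$ has a step to a point satisfying $m$ in $\M^w$. That point is reached from $w$ in three steps, so it is $w$ by Fact \ref{fact-mark}. Since $y\step w$ and $w$ satisfies $s$, (\textit{Spy}) gives
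\begin{equation}\label{eq-spy}
\M^y,w\vDash\SD m\land\SB\bigwedge_{(l,r)\in E}(\lr{l}m\leftrightarrow\lr{r}m).
\end{equation}
By Fact \ref{fact-mark} again, the first conjunct means that $w\step y$. So every point of $G$ is reached from $w$ in one step. Hence the points of $G$ are flagged, and $G$ is closed under steps. By (\ref{eq-test}), the second conjunct of (\ref{eq-spy}) now shows that $R_lxy$ iff $R_rxy$, for all $x,y\in G$ and $(l,r)\in E$.

(b). \emph{So do their consequences.} Write $t\sim t'$ if $R_t$ and $R_{t'}$ agree on $G\times G$. For a letter $a$,
\begin{align*}
R_{at}xy&\quad\text{iff}\quad x\step z\text{ and }R_tzy\text{ for some }z\in V(a),\\
R_{ta}xy&\quad\text{iff}\quad R_txz\text{ and }z\step y\text{ for some }z\in V(a).
\end{align*}
If $x\in G$, then any such $z$ is in $G$. Therefore $\sim$ is a congruence. It contains $E$ by (a), so it contains $\equiv_E$.

(c). \emph{The equation $u=v$ fails.} By (\textit{Diff}), there are $x\in G$ and a $q$-point $y$ with $R_uxy$ but not $R_vxy$. As $G$ is closed under steps, $y\in G$. Thus $u\not\sim v$, and so $u\not\equiv_E v$.

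\smallskip
From right to left, let $u\not\equiv_E v$. Let $S$ be the monoid $\Sigma^*/{\equiv_E}$, with identity $1$, and write $\bar t$ for the class of a word $t$. Take two new points $w$ and $f$, put $G=S^2\cup\{w\}$, and define $\M$ by
\begin{align*}
W&=G\cup\{f\},\\
R&=\{((g,h),(h,k))\mid g,h,k\in S\}\cup(\{w\}\times G)\cup(G\times\{w,f\}),\\
V(a)&=\{(g,g\bar a)\mid g\in S\}\quad\text{for }a\in\Sigma,\\
V(p)&=\{f\},\qquad V(s)=\{w\},\qquad V(q)=\{(\bar u,1)\},
\end{align*}
with all other atoms false everywhere. The steps are exactly the links inside $G$. Every point of $G$, including $w$, is flagged and has steps to and from $w$. So (\textit{Init}) and (\textit{Back}) hold at $w$.

The sequences $z_1\step\cdots\step z_n$ that spell a non-empty word $t=a_1\cdots a_n$ are exactly
$$(g,\,g\bar a_1)\step(g\bar a_1,\,g\bar a_1\bar a_2)\step\cdots\step(g\bar a_1\cdots\bar a_{n-1},\,g\bar t\,)\qquad(g\in S).$$
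This gives the following description of $R_t$, which is also correct for $t=\varepsilon$:
\begin{itemize}
\item $R_t$ relates $(g,h)$ to $(g',h')$ iff $g'=h\bar t$;
\item $R_t$ relates $w$ to $(g',h')$ iff $g'\in S\bar t$;
\item $R_t$ relates every point of $G$ to $w$.
\end{itemize}
Thus $R_t$ depends only on $\bar t$, and so $R_l=R_r$ for all $(l,r)\in E$. By Fact \ref{fact-mark} and (\ref{eq-test}), statement (\ref{eq-spy}) holds for every $y\in G$. As $w$ is the only $s$-point, (\textit{Spy}) holds at $w$. Finally, $(1,1)$ satisfies $\lr{t}q$ iff $\bar t=\bar u$. Since $\bar v\ne\bar u$ and $w\step w\step(1,1)$, (\textit{Diff}) holds at $w$ too.
\end{proof}

\section{Undecidability of S$_d$ML}\label{sec-undecidability}

Theorems 6, 7 and 8 of \cite{li} are proved there by three separate constructions. All three follow from our encoding. We take the two model properties first, although the undecidability proof does not use them.

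\begin{theorem}\label{thm-models}
Some satisfiable $\mathcal L_d$-formula has no tree model and no finite model.
\end{theorem}

\begin{proof}
Let $\Sigma=\{a,b\}$ and $E=\{(ab,\varepsilon)\}$. Let words act on $\mathbb N$ from left to right, with $a$ acting as $n\mapsto n+1$ and $b$ as $n\mapsto\max(n-1,0)$. Then $ab$ acts as the identity, while $ba$ moves $0$. Hence $ba\not\equiv_E\varepsilon$, and $\varphi_{E,ba,\varepsilon}$ is satisfiable.

Suppose that this formula is true at $w$ in $\M$, and let $G$ and $\sim$ be as in the first half of the proof of Theorem \ref{thm-encoding}. By (\textit{Diff}) there is some $y\in G$, and $w\step y\step w$ by (a). So $\M$ is not a tree. If $G$ were finite, then $a^i\sim a^{i+k}$ for some $i\ge0$ and $k\ge1$. Appending $b^i$ gives $\varepsilon\sim a^k$. But then $ba\sim a^kba\sim a^k\sim\varepsilon$, contrary to (c).
\end{proof}

For the main result we use the theorem of Markov \cite{markov} and Post \cite{post}: \emph{there are a finite alphabet $\Sigma$ and a finite set $E\subseteq\Sigma^*\times\Sigma^*$ such that no algorithm decides, given $u,v\in\Sigma^*$, whether $u\equiv_E v$.}

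\begin{theorem}\label{thm-main}
It is undecidable whether an $\mathcal L_d$-formula is satisfiable. This holds already for formulas with just two occurrences of $[-\;]$, both of the form $[-p]$ for a fixed atom $p$, and neither in the scope of the other.
\end{theorem}

\begin{proof}
Take $E$ as in the Markov--Post theorem. The formula $\varphi_{E,u,v}$ has the stated form and is computable from $u$ and $v$. By Theorem \ref{thm-encoding}, it is unsatisfiable iff $u\equiv_E v$.
\end{proof}

The theorem carries over to the language with several relations used in the proof in \cite{li}, since relations that a formula does not mention have no effect on its truth.

\begin{remark}\upshape
The two reductions compare as follows, with the schemata of \cite{li} written out for both directions of the grid.
\begin{center}
\begin{tabular}{lcc}
\hline
 & \cite{li} & Section \ref{sec-encoding}\\
\hline
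Undecidable problem quoted & tiling & word problem\\
Accessibility relations & 3 & 1\\
Displayed formulas & 21 & 4\\
Occurrences of $[-\;]$ & 17 & 2\\
Nesting depth of $[-\;]$ & 3 & 1\\
\hline
\end{tabular}
\end{center}
Besides the absence of a grid, there is a second reason for the saving. We never delete a link along which we travel. So there is no changing graph to keep track of, and Fact \ref{fact-mark} is all that we need to know about deletion.
\end{remark}

Could a reduction manage with a single deletion? The next fact shows that it could not. Its proof uses the decidability of satisfiability for $\mathcal L_\Box$ extended with \emph{nominals}, that is, atoms true at exactly one point \cite{roadmap}.

\begin{fact}\label{fact-one}
Satisfiability is decidable for $\mathcal L_d$-formulas that contain at most one occurrence of $[-\;]$ when written without abbreviations.
\end{fact}

\begin{proof}
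Let $\delta=[-\varphi]\psi$ with $\varphi,\psi\in\mathcal L_\Box$. Let $K_0$ consist of the Boolean combinations of $\delta$ and $\mathcal L_\Box$-formulas. Let $K_{n+1}$ consist of the Boolean combinations of atoms and formulas $\Box\theta$ with $\theta\in K_n$. Each $K_n$ includes $\mathcal L_\Box$. So a formula whose only deletion is an occurrence of $\delta$ under $n$ boxes belongs to $K_n$. We decide satisfiability of $\chi\in K_n$ by recursion on $n$, uniformly in $\delta$.

For $n=0$, take a nominal $i$. For $\theta\in\mathcal L_\Box$, define $\theta^i$ by leaving atoms and Boolean connectives unchanged and putting
$$(\Box\theta)^i=(i\to\Box(\neg\varphi\to\theta^i))\land(\neg i\to\Box\theta^i).$$
If $i$ names $w$, induction on $\theta$ shows that $\M|_{\lr{w,\varphi}},x\vDash\theta$ iff $\M,x\vDash\theta^i$, for every $x$. So $\chi$ is satisfiable iff $i\land\chi'$ is, where $\chi'$ results from replacing $\delta$ by $\psi^i$. This is decidable.

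A formula of $K_{n+1}$ can be rewritten as a disjunction of formulas $\lambda\land\Box\theta\land\Diamond\theta_1\land\dots\land\Diamond\theta_k$, where $\lambda$ is a conjunction of literals and $\theta,\theta_1,\dots,\theta_k\in K_n$. Such a disjunct is satisfiable iff $\lambda$ is consistent and each $\theta\land\theta_j$ is satisfiable. Necessity is clear. For sufficiency, take disjoint models of the formulas $\theta\land\theta_j$, and add a new root that satisfies $\lambda$ and has links to their evaluation points. Truth at the old points is unchanged, since an evaluation starting in one of these models never moves or deletes outside it. As $\theta\land\theta_j\in K_n$, this completes the recursion.
\end{proof}

\section{Related Work}\label{sec-related}

The closest work is \cite{li}, which contains the only earlier proof of undecidability for S$_d$ML that we know of. The idea of recognizing a point by the links it has lost is already used there. So is the \emph{spy point}, a point that sees all the relevant points in one step, which is due to Blackburn and Seligman \cite{spy}.

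Our $[-p]$ and $m$ behave like the operators `remember' and `known' of memory logic \cite{memory}. Marx \cite{marx} proved undecidability for a hybrid language with one bound variable, and Hoffmann \cite{hoffmann} adapted his argument to a minimal memory logic. Both encode tilings. Our (\textit{Back}) and the conjunct $\SD m$ of (\textit{Spy}) follow the usual way of obtaining a spy point in this tradition; compare formula 8 of \cite{hoffmann}. Areces, Fervari, Hoffmann and Martel \cite{relchange} proved several other relation-changing logics undecidable by simulating memory through changes to links. That approach relies on the undecidability of memory logic, whereas we assume no undecidability result about any logic.

Reading word equations as equations between composite relations is also an established idea. It appears in the simulation of Thue systems by modal axioms, for which see Kracht \cite{kracht}, and in Schmidt-Schau{\ss}'s undecidability proof for KL-ONE \cite{klone}. In those settings the equations are supplied by the axioms or by a primitive of the language. What we add is that two deletions impose them from within a single formula over a single relation, and that the same two deletions also produce the spy point.

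\section{Summary and Further Directions}\label{sec-summary}

We have reduced the word problem for monoids to unsatisfiability in S$_d$ML. One deletion secures a way back to the evaluation point, and a second one tests the equations. This gives undecidability, together with the failure of the tree and finite model properties. With only one occurrence of the deletion operator, satisfiability is decidable.

Our results concern the class of all models. The model built for Theorem \ref{thm-encoding} is neither transitive nor symmetric, and we have not examined whether an equally short reduction exists under those restrictions. Since the reduction uses deletion only through Fact \ref{fact-mark}, it would also be natural to try it on other logics in which a local update leaves a visible trace at the current point.

\begin{thebibliography}{99}
\bibitem{markov} A.~A. Markov. On the impossibility of certain algorithms in the theory of associative systems. \emph{Doklady Akademii Nauk SSSR}, 55, 1947.
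\bibitem{post} E.~L. Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12(1):1--11, 1947.
\bibitem{li} D.~Li. Losing connection: the modal logic of definable link deletion. \emph{Journal of Logic and Computation}, 30(3), 2020. arXiv:1811.05074.
\bibitem{roadmap} C.~Areces, P.~Blackburn and M.~Marx. A road-map on complexity for hybrid logics. In \emph{Computer Science Logic}, LNCS 1683, pages 307--321. Springer, 1999.
\bibitem{spy} P.~Blackburn and J.~Seligman. Hybrid languages. \emph{Journal of Logic, Language and Information}, 4:251--272, 1995.
\bibitem{memory} C.~Areces, D.~Figueira, S.~Figueira and S.~Mera. The expressive power of memory logics. \emph{Review of Symbolic Logic}, 4(2):290--318, 2011.
\bibitem{marx} M.~Marx. Narcissists, stepmothers and spies. In \emph{Proceedings of DL 2002}, CEUR Workshop Proceedings 53, 2002.
\bibitem{hoffmann} G.~Hoffmann. Undecidability of a very simple modal logic with binding. arXiv:1508.03630, 2015.
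\bibitem{relchange} C.~Areces, R.~Fervari, G.~Hoffmann and M.~Martel. Satisfiability for relation-changing logics. \emph{Journal of Logic and Computation}, 28(7), 2018.
\bibitem{kracht} M.~Kracht. \emph{Tools and Techniques in Modal Logic}. Elsevier, 1999.
\bibitem{klone} M.~Schmidt-Schau{\ss}. Subsumption in KL-ONE is undecidable. In \emph{Proceedings of KR'89}, pages 421--431, 1989.
\end{thebibliography}

\end{document}
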